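# A Fast Analytical Algorithm for Continuous State MDPs with a Sharp Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that plans against a deadline needs a policy that changes with the remaining time. For MDPs with exponential or phase-type action durations, the CPH algorithm of Marecki, Topol and Tambe represents such policies by piecewise gamma functions. Its analysis leaves open how many pieces are needed for accuracy $\epsilon$. We propose *nested policy refinement* (NPR), which computes an $\epsilon$-optimal policy and piecewise gamma values with all numerical errors accounted for, and we prove a matching lower bound.

Consider $n$ discrete states, a fixed number (at least two) of actions, rewards in $[0,1]$, and a deadline of $T$ mean action durations. Suppose that $n\to\infty$, $\ln(nT)=o(\ln(1/\epsilon))$ and $\ln(1/\epsilon)=n^{o(1)}$. We show that the worst-case number of pieces of the smallest $\epsilon$-optimal policy is
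$$T\exp\Big((\sqrt2+o(1))\sqrt{\ln n\,\ln(1/\epsilon)}\Big).$$
On rational inputs of length polynomial in $n$, NPR runs in this many bit operations. It is therefore optimal, including the constant $\sqrt2$, among algorithms that list the pieces of a policy.

**Categories and Subject Descriptors:** I.2.8 [Problem Solving, Control Methods, and Search]: Dynamic programming

**General Terms:** Algorithms, Theory

**Keywords:** Continuous State Markov Decision Process, Deadlines, Breakpoints, Piecewise Gamma Functions, Lower Bounds

## 1. INTRODUCTION

A planetary rover must decide what to do next without knowing how long its actions will take, and its best choice depends on the time it has left [1]. Such problems are MDPs with a discrete state and one continuous variable, the time-to-deadline. When durations are exponential, optimal policies change only finitely often [11, 14]. An approximate planner has to find the changes that matter at accuracy $\epsilon$, so their number limits how fast it can be.

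Three families of methods have been developed for this task. To compare them, let $n$ be the number of discrete states, $A$ the set of actions, $\lambda$ the transition rate, $\Delta$ the deadline and $T=\lambda\Delta$.

The first family is *analytical value iteration*. Marecki, Topol and Tambe [10] (see also [9]) show that a Bellman update acts on piecewise gamma functions by a simple transformation of their coefficients. They prove that a number of updates of order $e^{T}(T+\ln(1/\epsilon))$ suffices. They do not bound the number of pieces that these updates create, and they assess the error in locating breakpoints only experimentally.

The second family builds on *uniformization* [7] and adapts the computation to the instance [2, 3, 4]. These methods work well when the optimal action rarely changes. We know of no worst-case bound for them that is subpolynomial in $1/\epsilon$.

The third family is *discretization of time*. Its first-order form uses $O(T^2/\epsilon)$ steps [13]. The best worst-case guarantees that we know of are those of Fearnley, Rabe, Schewe and Zhang [5] for time-bounded reachability. They perform $k$ rounds of piecewise polynomial approximation within each step, and for $k=4$ obtain running time $O(n^3|A|^6\log|A|\cdot T(T/\epsilon)^{1/4})$. Their Lemmas 8–11 cover every $k$: about $T(T/\epsilon)^{1/k}$ steps suffice, and round $k$ multiplies the number of pieces by at most $kn|A|^2/2$. Although they do not state it, optimizing $k$ in these lemmas gives
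$$T\exp\big((2+o(1))\sqrt{\ln n\,\ln(1/\epsilon)}\big)$$
pieces in the parameter range of our abstract. They regard their piece count as coarse and give no lower bound.

We determine the correct exponent, through two contributions.

First, NPR alternates policy evaluation and policy improvement [6] on nested time intervals, restarting each evaluation from an accurate value. A round of improvement multiplies the error by a constant times the length of the *current* interval, and these lengths shrink geometrically. With branching factor about $w$, the error after $k$ rounds is about $w^{-k^2/2}$. This gives an explicit bound for every MDP of our model (Theorem 1) and lowers the constant $2$ above to $\sqrt2$. The bound also holds for time-bounded reachability in the MDPs of [5].

Second, we construct two-action MDPs in the model of [10] that need this many pieces (Theorem 2). In the stated range, neither the constant $\sqrt2$ nor the factor $T$ can be improved (Theorem 3). The construction borrows repeated folding from the theory of rectifier networks [12, 15]. Simulating signed linear dynamics by a continuous-time MDP is an idea used in [8]. Our task is to fold a signal through integrations while losing no more amplitude than the upper bound forces.

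## 2. ILLUSTRATIVE DOMAIN

Suppose that a rover can end its mission in one of two ways. It can transmit a stored image, which takes one action and earns $1/2$. Alternatively, it can take a new image and transmit that, which takes two actions and earns $1$ at the end. With $\lambda=1$ and time-to-deadline $t$, these options are worth $(1-e^{-t})/2$ and $1-e^{-t}(1+t)$. The policy has one breakpoint, at the positive root $t\approx1.26$ of $e^t=1+2t$.

Let $z(t)$ be the second value minus the first. A site offering both options is worth $z^+=\max(z,0)$ more than a site offering only the first. An earlier choice between two uncertain routes through many such sites therefore depends on a signed combination of functions $z^+$, smoothed by the travel time. This combination can change sign more often than its ingredients do, but smoothing reduces its amplitude. Our bounds describe the tradeoff between these two effects.

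## 3. CONTINUOUS STATE MDPS

### 3.1 Model

We use the model of [10]. The sets $S$ of states and $A$ of actions are finite. Action $a$ in state $s$ cannot be interrupted, takes an exponential time of rate $\lambda$, and leads to $s'$ with probability $P(s'|s,a)$. It earns $R(s,a,s')\in[0,1]$ if it ends before the deadline. Other duration distributions are brought into this form by phase-type approximation and uniformization. As in [10], our error bounds refer to the resulting MDP.

We choose the time unit so that $\lambda=1$ and round the horizon up to an integer $T\ge1$. Put $r_{sa}=\sum_{s'}P(s'|s,a)R(s,a,s')$. The optimal values at time-to-deadline $t$ satisfy
$$V^*_s(t)=\max_aQ^*_{sa}(t),\qquad Q^*_{sa}(t)=\int_0^te^{-u}\Big(r_{sa}+\sum_{s'}P(s'|s,a)V^*_{s'}(t-u)\Big)du .$$

### 3.2 Notation

A *decision rule* is a map $d:S\to A$. A *policy* $\pi$ partitions $(0,T]$ into finitely many intervals, its *pieces*, and assigns a decision rule to each. We write $\pi(t)$ for the rule used at $t$, and $Q^\pi,V^\pi$ for the values of the policy. It is *$\epsilon$-optimal* if $V_s^*(t)-V_s^\pi(t)\le\epsilon$ for all $s$ and $t$.

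All norms are maximum norms. For $x\in\mathbb R^{S\times A}$ define
$$(Bx)_{sa}=r_{sa}+\sum_{s'}P(s'|s,a)\max_{a'}x_{s'a'},\qquad (B_dx)_{sa}=r_{sa}+\sum_{s'}P(s'|s,a)\,x_{s'd(s')}.$$
Both maps are 1-Lipschitz. Differentiating the Bellman equations gives
$$\dot Q^*=BQ^*-Q^*,\qquad \dot Q^\pi=B_{\pi(t)}Q^\pi-Q^\pi,\qquad Q^*(0)=Q^\pi(0)=q, \tag{1}$$
with $q=0$. Also $V^\pi_s(t)=Q^\pi_{sd(s)}(t)$ for $d=\pi(t)$. In Sections 4 and 5 we allow any $q\in[0,1]^{S\times A}$.

Let $\Phi^ux$ and $\Phi_d^ux$ be the solutions at time $u$ of $\dot X=BX-X$ and $\dot X=B_dX-X$, started at $x$.

A rule $d$ is *$\eta$-greedy* for $x$ if $x_{sd(s)}\ge\max_ax_{sa}-\eta$ for all $s$. It is *greedy* if this holds with $\eta=0$. Clearly,
$$d\text{ is }\eta\text{-greedy for }x\ \Longrightarrow\ d\text{ is }(\eta+2\|x-y\|)\text{-greedy for }y. \tag{2}$$

## 4. ANALYTICAL SOLUTION

This section shows that (i) a nearly greedy rule yields a single gamma function close to the optimal values, and (ii) the breakpoints of that function yield much better rules on shorter intervals.

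Fix $0<\epsilon\le1$ and set
$$\delta=\frac{\epsilon}{8T},\qquad L=\ln\frac1\delta,\qquad D=\Big\lceil\log_2\frac1\delta\Big\rceil,\qquad w=|S|\,|A|^2D .$$

### 4.1 Value Function

**LEMMA 1.**

(a) *The maps $\Phi^u$ and $\Phi^u_d$ are 1-Lipschitz.*

(b) *If $d$ is $\eta$-greedy for $\Phi^vx$ for all $v\in[0,u]$, then $\|\Phi^ux-\Phi_d^ux\|\le\eta u$.*

(c) *If $\|x-Q^*(t)\|\le1/2$ for some $t\in[0,T]$, then $\|x\|\le T+2$ and $u\mapsto\Phi^ux$ is 3-Lipschitz.*

PROOF. Let $K$ be $B$ or $B_d$. Suppose that $\dot Y=KY-Y$ and $\|\dot X-(KX-X)\|\le\eta$. Then $f(u)=e^u\|X(u)-Y(u)\|$ satisfies $f(u)\le f(0)+\int_0^u(f(v)+\eta e^v)\,dv$. Gronwall's inequality gives
$$\|X(u)-Y(u)\|\le\|X(0)-Y(0)\|+\eta u. \tag{3}$$
Part (a) is the case $\eta=0$. For (b), take $K=B_d$ and $X(v)=\Phi^vx$, and note that $\|BX-B_dX\|\le\eta$.

For (c), applying (3) with $X\equiv0$ gives $\|Q^*(t)\|\le1+t$, so $\|x\|\le T+2$. Applying it with $X\equiv x$ gives $\|\Phi^ux-x\|\le u\|Bx-x\|$ for any $x$. By (a), the whole trajectory from $x$ is then $\|Bx-x\|$-Lipschitz. Since $\|Bq-q\|\le2$, it follows that $\|BQ^*(t)-Q^*(t)\|\le2$. The map $x\mapsto Bx-x$ is 2-Lipschitz, so $\|Bx-x\|\le3$ under the hypothesis of (c). $\square$

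For a fixed rule, uniformization gives
$$\Phi_d^ux=e^{-u}\sum_{i\ge0}\frac{u^i}{i!}B_d^ix.$$
This follows by differentiation, since $B_d$ is affine and the weights sum to one. We use the truncation
$$G_{x,d}(u)=e^{-u}\sum_{i=0}^{D}\frac{u^i}{i!}B_d^ix .$$
Its components are gamma functions in the sense of [10]. Comparing two of them amounts to finding the sign of a polynomial of degree at most $D$.

**LEMMA 2.** *If $\|x\|\le T+2$ and $0\le u\le1/10$, then $\|G_{x,d}(u)-\Phi_d^ux\|\le\delta u/2$.*

PROOF. For $i\ge1$ we have $\|B_d^ix\|\le T+2+i\le4Ti$. The omitted terms therefore have total norm at most
$$4Tu\,e^{-u}\sum_{i\ge D}\frac{u^i}{i!}\le4Tu\,10^{-D}\le4T\delta^2u\le\delta u/2.\qquad\square$$

### 4.2 Refining a Decision Rule

Let $k$ be the least positive integer with $w^{-k(k-1)/2}\le\delta$. Then $k\le2+\sqrt{2L/\ln w}$. For $0\le j\le k$ put
$$h_j=\frac{w^{-j}}{10},\qquad \delta_j=\max\{\delta,\,w^{-j(j-1)/2}\},\qquad \tau=\frac{h_k}{\lceil2/\delta\rceil}.$$
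Multiples of $\tau$ are called *grid points*. Every $h_j$ is a grid point, and
$$\delta_0=1,\qquad\delta_k=\delta,\qquad10\,\delta_jh_j\le\delta_{j+1},\qquad\tau\le\delta/20. \tag{4}$$

A *task of level $j$* is a tuple $(\alpha,\beta,x,d)$ such that:

1. $\alpha<\beta$ are grid points in $[0,T]$ with $\beta-\alpha\le h_j$;
2. $\|x-Q^*(\alpha)\|\le2\delta\alpha$;
3. $d$ is $\delta_j$-greedy for $\Phi^ux$ for all $u\in[0,\beta-\alpha]$.

Since $2\delta T\le1/4$, Lemmas 1(c) and 2 apply to the vector $x$ of any task.

We *split* a task of level $j<k$ as follows, writing $G=G_{x,d}$.

(i) Cut $[\alpha,\beta]$ at all points $\alpha+ih_{j+1}$, with $i$ an integer, in its interior.

(ii) For every state $s$ and pair of actions $a,a'$, consider the polynomial $e^u(G_{sa}(u)-G_{sa'}(u))$, unless it is identically zero. For each of its roots $u\in[0,\beta-\alpha]$, cut at a grid point of $[\alpha,\beta]$ within $\tau$ of $\alpha+u$.

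(iii) Give each resulting part $[\alpha',\beta']$ a rule $d'$ that is greedy for $G((\alpha'+\beta')/2-\alpha)$.

Step (i) makes at most $w-1$ cuts and step (ii) at most $w$. A split thus has at most $2w$ parts.

### 4.3 Error Analysis

The function $G$ is too inaccurate to supply starting values for the parts. The next lemma shows that it does supply good enough rules, provided that accurate starting values are obtained separately.

**LEMMA 3.** *Let $[\alpha',\beta']$, with rule $d'$, be a part of the split of a task $(\alpha,\beta,x,d)$ of level $j<k$. If*
$$\|x'-\Phi^{\alpha'-\alpha}x\|\le2\delta(\alpha'-\alpha), \tag{5}$$
*then $(\alpha',\beta',x',d')$ is a task of level $j+1$.*

PROOF. Condition 1 holds by construction. Condition 2 follows from (5) and Lemma 1(a).

For condition 3, fix $t\in[\alpha',\beta']$. We first find $t'\in[\alpha',\beta']$ such that $|t-t'|\le\tau$ and $d'$ is greedy for $G(t'-\alpha)$. If $\beta'-\alpha'\le2\tau$, take the midpoint. Otherwise no root $u$ from step (ii) has $\alpha+u\in(\alpha'+\tau,\beta'-\tau)$, because it would have caused a cut inside the part. So $d'$ is greedy throughout that open interval and, by continuity, on its closure. Take $t'$ to be the point of the closure nearest to $t$.

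Now compare consecutive vectors in the list
$$\Phi^{t-\alpha'}x',\qquad\Phi^{t-\alpha}x,\qquad\Phi^{t'-\alpha}x,\qquad\Phi_d^{t'-\alpha}x,\qquad G(t'-\alpha).$$
The four distances are at most $2\delta h_j$, $3\tau$, $\delta_jh_j$ and $\delta h_j/2$. These bounds come from (5) with Lemma 1(a), from Lemma 1(c), from Lemma 1(b) and from Lemma 2, respectively. By (4), their sum is at most
$$3.5\,\delta_jh_j+3\tau\le0.35\,\delta_{j+1}+0.15\,\delta\le\delta_{j+1}/2 .$$
By (2), $d'$ is $\delta_{j+1}$-greedy for $\Phi^{t-\alpha'}x'$. $\square$

## 5. NPR ALGORITHM

NPR obtains the accurate starting values by working depth first. Each part is solved to full accuracy before the next one begins.

**Algorithm 1** NPR$(\mathcal M,T,\epsilon)$

```
1: x ← q
2: for i = 0, ..., 10T − 1 do
3:    d ← a greedy rule for x
4:    x ← REFINE(0, i/10, (i+1)/10, x, d)
```

**Algorithm 2** REFINE$(j,\alpha,\beta,x,d)$

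```
1: if j = k then
2:    output the piece (α, β], the rule d and the function G_{x,d}(t − α)
3:    return G_{x,d}(β − α), rounded to a dyadic vector within δτ/2
4: compute the split of (α, β, x, d)
5: y ← x
6: for each part [α', β'] with rule d', in increasing order of time, do
7:    y ← REFINE(j + 1, α', β', y, d')
8: return y
```

**THEOREM 1.** *Let an MDP of Section 3.1 with rational data, an integer $T\ge1$ and a rational $\epsilon\in(0,1]$ be given. Put $L=\ln(8T/\epsilon)$, $w=|S||A|^2\lceil\log_2(8T/\epsilon)\rceil$ and*
$$N_0=10\,T\,(2w)^{\,2+\sqrt{2L/\ln w}} .$$
*NPR outputs an $\epsilon$-optimal policy with at most $N_0$ pieces. On the same pieces it outputs gamma functions that approximate every $V_s^*$ within $\epsilon$. It uses at most $N_0$ times a polynomial in $L$ and the input length many bit operations.*

PROOF. *Recursion.* We claim that if REFINE is called on a task of level $j$, then all calls below it are on tasks, and it returns a vector $y$ with
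$$\|y-\Phi^{\beta-\alpha}x\|\le2\delta(\beta-\alpha). \tag{6}$$
We use downward induction on $j$. For $j=k$, Lemmas 1(b) and 2 bound the error by $\delta(\beta-\alpha)+\delta(\beta-\alpha)/2+\delta\tau/2$. This gives (6), since $\tau\le\beta-\alpha$.

For $j<k$, consider the parts in order. The starting vector of the first part satisfies (5). Whenever (5) holds for a part, Lemma 3 shows that its call is on a task. The induction hypothesis and Lemma 1(a) then give (5) for the next part, or (6) if the part is the last. This proves the claim.

The calls made by Algorithm 1 are on tasks of level 0. Condition 2 follows inductively from (6) and Lemma 1(a). By Lemma 1(c) and (2), a greedy rule for $x$ remains $0.6$-greedy for time $1/10$, which gives condition 3.

*Accuracy.* Let $\pi$ be the output policy. Consider a piece produced by the task $(\alpha,\beta,x,d)$ of level $k$. Each piece starts from the vector returned by the preceding one. By Lemma 2, that returned vector differs from the exact evaluation of the preceding piece's rule by at most $\delta$ times that piece's length. Lemma 1(a) therefore gives $\|x-Q^\pi(\alpha)\|\le\delta\alpha$.

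For $t\in(\alpha,\beta]$ put $\hat Q(t)=G_{x,d}(t-\alpha)$. Lemmas 1 and 2 give
$$\|\hat Q(t)-Q^\pi(t)\|\le\delta T,\qquad\|\hat Q(t)-Q^*(t)\|\le2\delta T .$$
The rule $d$ is $\delta$-greedy for $\Phi^{t-\alpha}x$, which is within $2\delta T$ of $Q^*(t)$. By (2), $d$ is $5\delta T$-greedy for $Q^*(t)$. Hence
$$V_s^*(t)-V_s^\pi(t)\le8\delta T=\epsilon,\qquad|V_s^*(t)-\hat Q_{sd(s)}(t)|\le7\delta T<\epsilon .$$

*Cost.* There are at most $10T(2w)^j$ calls of level $j$. Thus there are at most $N_0$ pieces and $2N_0$ calls in all. Grid points and rounded values have $O(L+k\ln w)$ bits, so the rational coefficients of each $e^uG_{x,d}(u)$ have polynomial length. Sturm sequences and bisection locate the roots in step (ii) within $\tau$ in polynomial time. Step (iii) compares rational numbers. Line 3 evaluates an exponential to polynomially many bits. Each call therefore does a polynomial amount of work of its own. $\square$

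### 5.1 Extension to Time-Bounded Reachability

In the uniformized MDPs of [5], the agent may change its action at any moment and maximizes the probability of reaching an absorbing goal set in time. The optimal probabilities satisfy
$$\dot W_s=\max_a\sum_{s'}P(s'|s,a)W_{s'}-W_s,$$
where $W(0)$ is the indicator of the goal set.

Put $Q_{sa}=\sum_{s'}P(s'|s,a)W_{s'}$. This vector satisfies (1) with $r=0$ and some $q\in[0,1]^{S\times A}$, and the same substitution works for a fixed policy $\pi$. Moreover,
$$W_s(t)-W_s^\pi(t)=\int_0^te^{-u}(V_s^*-V_s^\pi)(t-u)\,du .$$
So the policy computed by NPR is $\epsilon$-optimal for this problem too. To approximate $W_s$ itself, add a state whose actions all lead to $s$; its $Q$-values equal $W_s$. Theorem 1 thus holds in this setting, with $|S|$ at most doubled.

## 6. WORST-CASE DOMAINS

We return to the model of Section 3.1, with $q=0$. We first show that two-action MDPs can simulate networks of rectified signals. We then build a network that produces one burst of rapid oscillations, and finally trigger it repeatedly. We write $z^+=\max(z,0)$ and $z^-=(-z)^+$.

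### 6.1 Signal Networks

A *network* consists of signals on $[0,T]$, arranged in layers $0,\dots,H$. Layer 0 contains only the *clock* $z_0(t)=t$. Every other signal obeys
$$\dot z_i+z_i=\rho_i+\sum_jc_{ij}z_j^+, \tag{7}$$
with $z_i(0)=0$. The sum ranges over signals in earlier layers, the coefficients are rational, and $|\rho_i|\le T$.

Layer $l$ has *gain* $C_l$, a positive integer, if $\sum_j|c_{ij}|\le C_l$ for all its signals. Put $\gamma_l=1/(TC_1\cdots C_l)$ and $\gamma=\gamma_H$. One signal $z_o$ of the last layer is the *output*.

**LEMMA 4.** *For every network with $\nu$ signals there is an MDP with $2\nu+2$ states, actions $\{0,1\}$ and rewards in $[0,1]$ with the following property. It has states $\mathit{start}$ and $o$ such that every policy $\pi$ satisfies*
$$V^*_{\mathit{start}}(T)-V^\pi_{\mathit{start}}(T)\ge\frac{\gamma}{eT}\int_{M_\pi}|z_o(t)|\,dt .$$
*Here $M_\pi$ is the set of times at which, in state $o$, the policy chooses $0$ while $z_o>0$ or chooses $1$ while $z_o<0$.*

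PROOF. Multiply the signals of layer $l$ by $\gamma_l$. The scaled signals $\tilde z_i$ satisfy (7) with coefficients for which $|\tilde\rho_i|\le1$ and $\sum_j|\tilde c_{ij}|\le1$. So does the scaled clock $t/T$, with $\tilde\rho_0=1/T$ and the single coefficient $\tilde c_{00}=1$.

Create states $i$ and $\bar\imath$ for each signal, and an absorbing state with no reward.

- In state $i$, action 1 earns $\tilde\rho_i^+$. It moves to $j$ with probability $\tilde c_{ij}^+$ and to $\bar\jmath$ with probability $\tilde c_{ij}^-$.
- In state $i$, action 0 earns $\tilde\rho_i^-$. It moves to $j$ with probability $\tilde c_{ij}^-$ and to $\bar\jmath$ with probability $\tilde c_{ij}^+$.
- Both actions of $\bar\imath$ copy action 0 of $i$.

All remaining probability goes to the absorbing state.

Then $V^*_{\bar\imath}=Q^*_{i0}$, so $V_i^*-V^*_{\bar\imath}=(Q^*_{i1}-Q^*_{i0})^+$. By (1), the differences $Q^*_{i1}-Q^*_{i0}$ satisfy the scaled equations and start at zero. This system is Lipschitz, so its solution is unique, and
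$$Q^*_{i1}-Q^*_{i0}=\tilde z_i. \tag{8}$$

Both actions of $\mathit{start}$ earn nothing, move to $o$ with probability $1/T$, and otherwise return to $\mathit{start}$. Under any policy, $\dot V_{\mathit{start}}=(V_o-V_{\mathit{start}})/T$. The loss at $\mathit{start}$ is therefore
$$\frac1T\int_0^Te^{-(T-t)/T}\big(V_o^*(t)-V_o^\pi(t)\big)\,dt .$$
Since $Q^\pi\le Q^*$, the difference in parentheses is nonnegative. By (8), it is at least $\gamma|z_o(t)|$ on $M_\pi$. $\square$

Networks also forget their initial conditions quickly.

**LEMMA 5.** *Let $\hat z$ solve the equations (7) on $[t_0,t_1]\subseteq[0,T]$, with the same clock and with $|\hat z_i(t_0)|\le T$ for all $i$. Then on this interval*
$$\gamma|z_o(t)-\hat z_o(t)|\le2^{H+1}Te^{-(t-t_0)/2}.$$

PROOF. Scale both solutions as in Lemma 4. By (8) and $0\le Q^*\le T$, they differ at $t_0$ by at most $T+1\le2T$. We show by induction that in layer $l$ they differ at time $t_0+u$ by at most $2^{l+1}Te^{-u/2}$. The clocks agree. In layer $l\ge1$, the right-hand sides of the scaled equations differ by at most $2^lTe^{-u/2}$. The signals therefore differ by at most
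$$2Te^{-u}+2^{l+1}T(e^{-u/2}-e^{-u})\le2^{l+1}Te^{-u/2}.\qquad\square$$

### 6.2 A Burst of Oscillations

From now on $m$ and $k$ are arbitrary positive integers, and $b=6m$. Let
$$\phi(x)=x^+-(x-1)^+-(x-2)^++(x-4)^++(x-5)^+-(x-6)^+ .$$
This function vanishes outside $[0,6]$ and linearly interpolates the values $0,1,1,0,-1,-1,0$ at $0,\dots,6$. Put
$$g(x)=\sum_{i=0}^{m-1}\phi(x-6i)=\sum_{\theta=0}^bc_\theta(x-\theta)^+,\qquad\Psi(x)=\int_0^xg .$$
Then $\sum_\theta|c_\theta|\le b$, $\Psi\ge0$ and $\Psi(b)=0$. The set where $1/2<\Psi<3/2$ consists of $2m$ open unit intervals. The slope of $\Psi$ is $1$ on $m$ of them and $-1$ on the others.

Let $\sigma_j=2b^{j+1}$. The *burst circuit* takes an input signal $v$ and has the following $k+4$ layers, where $\theta=0,\dots,b$ and $j=1,\dots,k$:
$$\begin{aligned}
\dot f+f&=v^+,\\
\dot y+y&=v^+-33f^+,\\
\dot p+p&=y^+,\\
\dot z_{0,\theta}+z_{0,\theta}&=\sigma_0\,p^+-(b/2+\theta)\,y^+,\\
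\dot z_{j,\theta}+z_{j,\theta}&=\sigma_j\sum_{\theta'}c_{\theta'}z_{j-1,\theta'}^+-(b/2+\theta)\,y^+ .
\end{aligned}$$
Its output is $z_o=z_{k,b/2}$. We can take the gains to be $1,34,1$, followed by $b^{j+3}$ for $j=0,\dots,k$. Their product is $34\,b^{(k+1)(k+6)/2}$. The circuit has no constant terms, so if it starts at zero, it stays there as long as $v\le0$.

**LEMMA 6.** *There is an absolute constant $\kappa\in(0,1]$ with the following property. Start the burst circuit at zero with input $v(t)=t$. Then $[0,1]$ contains $m^k$ disjoint open intervals of length $b^{-k}/2$ such that $z_o\le-\kappa/3$ on the first third of each and $z_o\ge\kappa/3$ on the last third.*

PROOF. Multiplication by $e^t$ turns each equation into an integration. Write $F=e^tf$, $Y=e^ty$, $E=e^tp$ and $Z_{j,\theta}=e^tz_{j,\theta}$.

*The first three layers produce a constant.* On $[0,1]$ we have $t^2/2\le F\le et^2/2$ and $Y=F-33\int_0^tF$. Thus $Y>0$ for small positive $t$, while $Y\le t^2(e-11t)/2<0$ on $[1/4,1]$. It follows that $E=\int_0^tY^+$ is nondecreasing and equals an absolute constant $\kappa\in(0,1]$ on $[1/4,1]$.

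*The other layers reduce to a scalar recursion.* We have
$$Z_{0,\theta}=2b\int_0^tE-(b/2+\theta)E,\qquad Z_{j,\theta}=\sigma_j\int_0^t\sum_{\theta'}c_{\theta'}Z_{j-1,\theta'}^+-(b/2+\theta)E .$$
On $[0,1/4]$ we have $\int_0^tE\le E(t)/4$, so $Z_{0,\theta}\le0$. By induction, all $Z_{j,\theta}\le0$ there. On $[1/4,1]$ we therefore get $Z_{j,\theta}=\kappa(X_j-\theta)$, where
$$X_0(t)=-\frac b2+\frac{2b}{\kappa}\int_0^tE,\qquad X_j(t)=-\frac b2+\sigma_j\int_{1/4}^tg(X_{j-1}(u))\,du .$$

*Each layer multiplies the number of oscillations by $m$.* A *ramp* of $X_j$ is an open interval that $X_j$ maps affinely onto $(0,b)$ with slope $\pm\sigma_j$. We claim that $\{t\in[1/4,1]:0<X_j(t)<b\}$ is a finite disjoint union of ramps, of which $m^j$ are ascending.

The function $X_0$ has slope $\sigma_0$, with $-b/2\le X_0(1/4)\le0$ and hence $X_0(1)\ge b$. So the claim holds for $j=0$.

Suppose that it holds for $j-1$. Outside the ramps of $X_{j-1}$ we have $g(X_{j-1})=0$. Each complete ramp contributes zero to the integral defining $X_j$, because $\Psi(b)=0$. Since $\sigma_j=b\sigma_{j-1}$, a change of variable gives
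$$X_j=\begin{cases}b\,(\Psi(X_{j-1})-1/2)&\text{on ascending ramps of }X_{j-1},\\ b\,(-\Psi(X_{j-1})-1/2)&\text{on descending ramps of }X_{j-1},\\ -b/2&\text{elsewhere.}\end{cases}$$
In the last two cases $X_j<0$. In the first, $0<X_j<b$ exactly when $1/2<\Psi(X_{j-1})<3/2$. Each ascending ramp of $X_{j-1}$ thus yields $m$ ascending and $m$ descending ramps of $X_j$. This proves the claim.

The ascending ramps of $X_k$ have length $b/\sigma_k=b^{-k}/2$, and on them $z_o=\kappa e^{-t}(X_k-b/2)$. On their outer thirds $z_o$ has the stated signs, and $|z_o|\ge\kappa b/(6e)\ge\kappa/3$. $\square$

### 6.3 Lower Bound

**THEOREM 2.** *There is an absolute constant $c>0$ for which the following holds. For positive integers $m,k,T$, put*
$$\epsilon_0=c\,T^{-3}(6m)^{-(k+5)^2/2},\qquad\ell=\lceil4\ln(1/\epsilon_0)\rceil .$$
*There is an MDP with rational data, two actions, rewards in $[0,1]$ and at most $14(k+1)m+4\log_2T+10$ states, in which every policy with $V^*_{\mathit{start}}(T)-V^\pi_{\mathit{start}}(T)\le\epsilon_0$ changes its action in one particular state at least*
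$$\max\{1,\,T/(8\ell)\}\cdot m^k$$
*times.*

PROOF. Take $c=\kappa/10^4$. Let $J=0$ if $T<2\ell$, and $J=\lfloor\log_2(T/\ell)\rfloor$ otherwise. Note that $2^J\le T$ and $J+1\le\ell$.

*The network.* Let $x_0$ be the clock. For $j=1,\dots,J$, add a layer containing a signal $x_j$ and its negative, where
$$\dot x_j+x_j=|x_{j-1}|-2^{J-j}\ell. \tag{9}$$
These layers have the form (7) and gain 2, because $|x|=x^++(-x)^+$ and $|x_0|=x_0^+$. Append the burst circuit with input $v=x_J$.

The network has $4+2J+(k+1)(b+1)$ signals, so Lemma 4 gives an MDP of the stated size. We have $H=J+k+4$ and $1/\gamma\le34\,T^2b^{(k+1)(k+6)/2}$. Since $36\cdot34e<10^4$ and $(k+1)(k+6)+2k\le(k+5)^2$, it follows that
$$\frac{\gamma}{eT}\cdot\frac\kappa6\cdot\frac{b^{-k}}6>\epsilon_0. \tag{10}$$

*Repeated bursts.* Call a unit interval *active* if $z_o$ is within $\kappa/6$ of the translated output of Lemma 6 throughout it. We claim that there are at least $\max\{1,T/(8\ell)\}$ disjoint active intervals. If $J=0$, the interval $[0,1]$ is active, and this suffices.

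For $J\ge1$, define $\xi_0(t)=t$ and $\xi_j=|\xi_{j-1}|-2^{J-j}\ell$ on $[0,2^J\ell]\subseteq[0,T]$. By induction, for $j\ge1$ the function $\xi_j$ consists of $2^{j-1}$ affine segments of alternating slopes $\pm1$, each running between $-2^{J-j}\ell$ and $2^{J-j}\ell$. In particular, $\xi_J$ has at least $\max\{1,2^{J-2}\}\ge\max\{1,T/(8\ell)\}$ ascending segments.

Let $[\alpha,\alpha+2\ell]$ be one of them. All of $\xi_0,\dots,\xi_J$ are affine on it. Put $t_0=\alpha+J$. On $[t_0,t_0+\ell+1]\subseteq[\alpha+J,\alpha+2\ell]$, the functions $\hat x_j(t)=\xi_j(t-j)$ solve (9), because an affine function $\xi$ satisfies $\dot\xi(u)+\xi(u)=\xi(u+1)$. They are bounded by $T$ in absolute value, and $\hat x_J(t)=t-t_0-\ell$.

Extend these functions to a solution $\hat z$ of the whole network by starting the burst circuit from zero at $t_0$. The circuit stays at zero until $t_0+\ell$ and then behaves exactly as in Lemma 6. On $[t_0+\ell,t_0+\ell+1]$, Lemma 5 and (10) give
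$$\gamma|z_o-\hat z_o|\le2^{J+k+5}Te^{-\ell/2}\le32\cdot2^kT^2\epsilon_0^2\le\epsilon_0<\gamma\kappa/6 .$$
This interval is therefore active, which proves the claim.

*Forced changes.* Each active interval contains $m^k$ disjoint intervals of length $b^{-k}/2$, with $z_o\le-\kappa/6$ on the first third and $z_o\ge\kappa/6$ on the last third. Suppose that a policy keeps its action in state $o$ constant on one of them. Then one of these two thirds lies in $M_\pi$. By Lemma 4 and (10), the policy loses more than $\epsilon_0$. So a policy that loses at most $\epsilon_0$ changes its action within every one of these intervals. $\square$

### 6.4 Comparison of the Bounds

Fix the number of actions, at least two. Let $N(n,T,\epsilon)$ be the least integer such that every MDP of Section 3.1 with rational data, at most $n$ states and horizon $T$ has an $\epsilon$-optimal policy with at most that many pieces.

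**THEOREM 3.** *Let $n\to\infty$, where $T$ and $\epsilon$ may depend on $n$. Write $\Lambda=\ln(1/\epsilon)$ and assume that $\ln(nT)=o(\Lambda)$.*

(a) *If $\Lambda=n^{o(1)}$, then*
$$N(n,T,\epsilon)=T\exp\big((\sqrt2+o(1))\sqrt{\Lambda\ln n}\big).$$

(b) *If $\Lambda\le n^{2-\mu}$ for a fixed $\mu\in(0,2)$ and $\ln T=o(n)$, then*
$$N(n,T,\epsilon)=T\exp\big(\Theta(\sqrt{\Lambda\ln n})\big),$$
*with constants depending on $\mu$.*

*In both cases, on inputs of length polynomial in $n$, the number of bit operations of NPR satisfies the same upper bound.*

PROOF. In Theorem 1 we have $L=(1+o(1))\Lambda$ and $\ln w=\ln n+O(\ln\Lambda)$. The latter is $(1+o(1))\ln n$ in (a) and $\Theta(\ln n)$ in (b). Since $\ln n=o(\Lambda)$, factors polynomial in $n$ and $L$ are $\exp(o(\sqrt{\Lambda\ln n}))$. This gives the upper bounds on both the number of pieces and the running time.

For the lower bounds we use Theorem 2, duplicating actions if more than two are required. Take $m=\lfloor n/\Lambda\rfloor$ in (a) and $m=\lfloor n^{\mu/3}\rfloor$ in (b). In both cases take
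$$k=\Big\lfloor\sqrt{2\big(\Lambda-\ln(T^3/c)\big)/\ln(6m)}\Big\rfloor-5 .$$
Then $k\to\infty$, $k=O(\sqrt\Lambda)$ and $\epsilon_0\ge\epsilon$. The MDP has $o(n)$ states, and $\ell\le4\Lambda+1$. Hence
$$\ln(N/T)\ge k\ln m-\ln(8\ell)=(1-o(1))\sqrt{2\Lambda\ln m}.$$
Finally, $\ln m=(1-o(1))\ln n$ in (a), and $\ln m=(\mu/3-o(1))\ln n$ in (b). $\square$

The upper bound uses one partition of time for all states and guarantees accuracy everywhere. The lower bound counts changes in one state and asks for accuracy from one starting point. Theorem 3 therefore also holds if each state has its own partition, as in [10], or if only the initial state and the full horizon matter.

## 7. SUMMARY

Analytical value iteration keeps value functions in closed form, but its cost depends on how many pieces they have. We presented NPR, which retains the gamma representation and refines decision rules on nested intervals. It has an explicit bound on its bit complexity that accounts for root finding and rounding. We also constructed two-action domains that force many policy changes.

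For a fixed number of actions, $\ln(nT)=o(\ln(1/\epsilon))$ and $\ln(1/\epsilon)=n^{o(1)}$, the two bounds meet at $T\exp((\sqrt2+o(1))\sqrt{\ln n\,\ln(1/\epsilon)})$. The lower bound concerns policies given as lists of time intervals. It does not apply to computing a single value or to implicit descriptions of policies. Our results are worst-case guarantees at high accuracy, and we have not compared NPR with existing solvers experimentally.

## 8. REFERENCES

[1] J. Bresina et al. Planning under continuous time and resource uncertainty: A challenge for AI. In *UAI*, pages 77–84, 2002.

[2] P. Buchholz and I. Schulz. Numerical analysis of continuous time Markov decision processes over finite horizons. *Computers & Operations Research*, 38:651–659, 2011.

[3] Y. Butkova and G. Fox. Optimal time-bounded reachability analysis for concurrent systems. In *TACAS*, 2019.

[4] Y. Butkova, H. Hatefi, H. Hermanns, and J. Krčál. Optimal continuous time Markov decisions. In *ATVA*, 2015.

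[5] J. Fearnley, M. Rabe, S. Schewe, and L. Zhang. Efficient approximation of optimal control for continuous-time Markov games. *Information and Computation*, 247:106–129, 2016. Bounds and lemma numbers are quoted from arXiv:1011.0397.

[6] R. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[7] A. Jensen. Markoff chains as an aid in the study of Markoff processes. *Skandinavisk Aktuarietidskrift*, 36:87–91, 1953.

[8] R. Majumdar, M. Salamati, and S. Soudjani. On decidability of time-bounded reachability in CTMDPs. In *ICALP*, 2020.

[9] J. Marecki, S. Koenig, and M. Tambe. A fast analytical algorithm for solving Markov decision processes with real-valued resources. In *IJCAI*, 2007.

[10] J. Marecki, Z. Topol, and M. Tambe. A fast analytical algorithm for MDPs with continuous state spaces. University of Southern California.

[11] B. Miller. Finite state continuous time Markov decision processes with a finite planning horizon. *SIAM Journal on Control*, 6:266–280, 1968.

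[12] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. In *NIPS*, 2014.

[13] M. Neuhäußer and L. Zhang. Time-bounded reachability probabilities in continuous-time Markov decision processes. In *QEST*, 2010.

[14] M. Rabe and S. Schewe. Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games. *Acta Informatica*, 48:291–315, 2011.

[15] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.
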